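# Minimax Regret, up to Logarithmic Factors, of Event-Triggered Optimal Tracking for Noise-Free Strict-Feedback Systems With a Non-Affine Fault

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines how close an event-triggered controller can come to optimal performance on an unknown strict-feedback system of order $n\ge2$ that suffers one non-affine fault at an unknown time. The normal form of the system has Hölder smoothness $s\ge1$ with known bounds. The fault leaves some control authority and develops at a known minimal rate. Controllers are deterministic, measure the state and the output derivatives exactly, and know the locally Lipschitz running cost. Regret is the excess over the best cost attainable in a fixed operating box with full knowledge and unlimited updates. For a large horizon $T$ and a budget of $N\ge CT$ input updates, the minimax regret, in the worst case over costs, equals
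$$\sqrt T+T^{\frac{d}{s+d}}+\frac{T^2}{N}+TN^{-\frac{s}{n+1}},\qquad d=\frac{(n-1)^2}{n},$$
up to a factor $O(\log^8T)$. The upper bound holds on a single trajectory, with bounded signals, without Zeno behavior and without an excitation assumption. For the quadratic tracking cost, we also show that recurrent probing cannot in general be avoided. No claim of computational efficiency is made.

**Keywords** Minimax regret · optimal tracking · fault-tolerant control · event-triggered control · strict-feedback systems

## 1 Introduction

Adaptive optimal control aims to run an unknown plant at nearly the least possible cost. For strict-feedback systems, optimized backstepping [1] attaches an actor and a critic to every design step. Wang, Wang and Wang [2] combined this technique with an event-triggered input and a non-affine fault, and proposed update laws intended to dispense with persistent excitation. Their theorem concerns boundedness, tracking and Zeno behavior. It does not compare the incurred cost with the optimal cost. Their critic law contains no cost signal, and critic and actor weights that start at zero stay at zero. Concurrent learning [3] does give approximately optimal regulation, under a rank condition on the available data.

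Regret provides the missing comparison. Yang, Ni and Wang [4] obtained near-matching bounds for deterministic discrete-time systems with resets. Their exponent is set by the dimension of the state-action space. Sukhija et al. [5] bounded the regret on a single trajectory, for discrete-time kernel models and policies that satisfy a drift condition. Treven et al. [6, 7] proved upper bounds for episodic continuous-time problems, including problems with a limited number of interactions. In the control literature, Schaa and Berger [8] achieved prescribed performance for unknown first-order systems with event-triggered inputs. We know of no matching bounds in both the horizon and the number of updates for the systems of [2].

A fault adds a further difficulty, since it can stay invisible along the current motion. Such hidden changes are studied in [9] as a diagnosis problem. Three questions are therefore left by [2]. 1) How fast can optimal performance be approached when the dynamics and the fault are unknown? 2) How many input updates does this take? 3) Can excitation be dropped?

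This article answers them for deterministic controllers with exact measurements, under Assumptions 1 and 2 and for the benchmark of Definition 2.

1) Theorems 1 and 3 determine the minimax regret up to logarithms. Its four terms are the prices of watching for the fault, traveling through the state space, holding the input, and learning the non-affine dependence on the input.

2) The price of travel is governed by the fractional dimension $(n-1)^2/n$. This is smaller than $n+1$, the state-action dimension, and smaller than $n-1$, which governs the length of a curve that sweeps the state space. It is attained by small dithers around nearly optimal motions.

3) Theorem 2 gives a plant with quadratic cost on which every controller that settles at the fault-free optimum stays suboptimal forever after some fault. Corollary 1 gives matching bounds for the quadratic cost in two cases, one of which is second-order Lipschitz plants.

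Several ingredients are borrowed. These are optimistic planning [4, 5], set-membership models [10], chattering approximations [11], sampling inequalities [12], and perturbations that vanish on all observed data [13]. The use of restarted learners at several time scales follows Wei and Luo [14]. Theorem 2 adapts an argument for switching bandits [15]. Movement costs in exploration were studied for bandits in [16]. All proofs are given here.

## 2 Preliminaries

### 2.1 Problem Formulation

The plant is that of [2]:
$$\dot x_i=x_{i+1}+f_i(\bar x_i)\ \ (i<n),\qquad \dot x_n=u+f_n(x)+\sigma(t-T_0)\lambda(x,u),\qquad y=x_1. \tag{1}$$
Here $n\ge2$, $\bar x_i=(x_1,\dots,x_i)$ and $u\in\mathbb R$. The fault profile is $\sigma(t)=0$ for $t<0$ and $\sigma(t)=1-e^{-\alpha t}$ for $t\ge0$. The functions $f_i,\lambda$, the rate $\alpha$ and the onset $T_0\in[0,\infty]$ are unknown.

Write $z=(y,\dot y,\dots,y^{(n-1)})$, and let $|\cdot|$ be the maximum norm. The class $\mathcal C^s$ consists of functions whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$. Thus $\mathcal C^1$ means Lipschitz. Fix known numbers $s\ge1$, $\gamma\in[0,1)$, $\alpha_0>0$, a known integer $\rho\ge1$, and a known nondecreasing function $M$.

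*Assumption 1:* On every ball of radius $r$ about the origin, the $\mathcal C^{s+n-i}$ norm of $f_i$ and the $\mathcal C^s$ norm of $\lambda$ are at most $M(r)$. Moreover, $\alpha\ge\alpha_0$ and $|\lambda(x,u)|\le M(|x|)+\gamma|u|$.

*Assumption 2:* The running cost $c(t,z,u)\ge0$ is known in advance. For $|z|,|u|\le r$, it is bounded by $M(r)$ and is $M(r)$-Lipschitz in $(t,z,u)$.

*Remark 1:* The basic cost is $(y-y_r(t))^2+u^2$, where $y_r$ is the reference. The map $u\mapsto u+\lambda(x,u)$ need not be monotone. Some condition on authority is needed, because $\lambda=-u$ cancels the input in the limit.

*Definition 1:* A controller with budget $N$ is a deterministic causal rule that observes $x$ and $z$ exactly and produces a piecewise constant input with at most $N$ updates on $[0,T]$. The horizon $T$ is a known integer.

*Definition 2:* Let $\Omega=[-\rho,\rho]^n$, $\mathcal U=[-\rho,\rho]$ and $J(I)=\int_Ic(t,z,u)\,dt$. For $z(0)\in\Omega$, let $J^*$ be the infimum of $J([0,T])$ over all measurable inputs with values in $\mathcal U$ that keep $z$ in $\Omega$. The regret and the minimax regret are
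$$R=J([0,T])-J^*,\qquad R^*(T,N)=\sup_{c}\ \inf_{\text{controllers}}\ \sup_{\text{plants},\ z(0)\in\Omega}R .$$

*Remark 2:* The benchmark knows the plant and foresees the fault. The box is arbitrary, and $J^*$ is the unconstrained optimum whenever an optimal motion fits in it. Controllers are not confined to the box. The one built below stays in a fixed larger box, and the lower bounds hold for all controllers.

Throughout, $C$ and $\kappa$ are large and small positive constants that depend only on $n,s,\gamma,\alpha_0,\rho,M$. Unnumbered constants may change from line to line.

*Lemma 1:* In the coordinates $z$, the plant reads
$$\dot z_i=z_{i+1}\ \ (i<n),\qquad \dot z_n=F(t,z,u)=(1-\sigma)F_0(z,u)+\sigma F_\infty(z,u). \tag{2}$$
The functions $F_0,F_\infty$ have known $\mathcal C^s$ bounds on bounded sets. Also, $\pm F(t,z,\pm U)\to\infty$ as $U\to\infty$, uniformly over the class, over $t$ and over bounded $z$.

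*Proof:* Put $\phi_1=f_1$ and $\phi_i=f_i+\sum_{j<i}(x_{j+1}+f_j)\,\partial_j\phi_{i-1}$. By induction, $\phi_i\in\mathcal C^{s+n-i}$, $z_{i+1}=x_{i+1}+\phi_i(\bar x_i)$ for $i<n$, and $\dot z_n=u+\phi_n+\sigma\lambda$. The triangular map $x\mapsto z$ is inverted by successive substitution, so its inverse has known $\mathcal C^{s+1}$ bounds on bounded sets. The last claim follows from $\gamma<1$. ∎

*Control Objective:* Find the order of $R^*(T,N)$, and attain it with bounded signals and without Zeno behavior. The answer will be expressed through
$$H(T,N)=\sqrt T+T^{\frac d{s+d}}+\frac{T^2}N+TN^{-\frac s{n+1}},\qquad d=\frac{(n-1)^2}n. \tag{3}$$

## 3 Main Results

### 3.1 Event-Triggered Controller Design

The design has one parameter $L=2^\ell$ with $C\le L\le T$. Put
$$K=\lceil T/L\rceil,\qquad \tau=L^{-n-4},\qquad t_w=\lceil\alpha_0^{-1}\ln L\rceil .$$
A *block* is a unit interval between consecutive integers. Each block is divided into $L$ equal *slots*. The letter $I$ always denotes an interval made of blocks. The constants $C_2,\Lambda,C_3$ below are fixed in Lemma 4.

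*Step 1 (plans and commands):* A *chain curve* is an absolutely continuous $p$ with $\dot p_i=p_{i+1}$ for $i<n$. Let $B_0$ be a known bound for $|F|$ on $\Omega\times\mathcal U$. A *plan* on $I$ is a pair $\pi=(p,v)$, where $v:I\to\mathcal U$ is measurable and $p:I\to\Omega$ is, on each block, a chain curve with $|\dot p_n|\le B_0$. The curve $p$ may jump between blocks. Let $\operatorname{jump}(p;I)$ be the sum of the jump sizes in the interior of $I$.

A jump $w$ can be *absorbed* in either adjacent block. To do so, add on that block the Hermite polynomial chain curve that cancels the jump at one end and vanishes at the other. This correction and its derivative are $O(|w|)$.

The plant will follow a *command* $(q,v)$, where $q$ is a chain curve with $q(0)=z(0)$. Steps 5 and 6 build $q$ from plans by adding bounded dithers and at most three bounded corrections per block. Hence $|q|,|\dot q_n|\le B$ for some $B=B(n,\rho,B_0)$. Let $\mathcal G$ be a closed $\mathcal C^s$ ball of functions on $\{|z|\le B+1\}\times\mathcal U$ that contains every possible $F_0$ and $F_\infty$.

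*Step 2 (event generator):* Let $e=z-q$ and
$$S=\sum_{i=1}^n\binom{n-1}{i-1}e_i=\Big(\frac d{dt}+1\Big)^{n-1}e_1 .$$
By Lemma 1, there is $U\ge\rho$ such that $u=\pm U$ gives $\pm\dot S\ge2$ whenever $|e|\le1$. Let $C_1$ bound $|\dot S|$ for $|e|\le1$ and $|u|\le U$. At the start $t_0$ of each slot, a model $\hat G\in\mathcal G$ is available, and one of two actions is taken.

- If $|S(t_0)|>C_1/L$, the slot is *corrective*, and $u=-U\operatorname{sign}S(t_0)$.
- Otherwise it is *nominal*. Apply at most three successive values from $\mathcal U$, chosen so that $\big(\hat G(q(t_0),u),\,c(t_0,q(t_0),u)\big)$ has the same average over the slot as it has under $v$. Carathéodory's theorem in the plane provides such values.

Switching times are rounded to multiples of $\tau$.

*Step 3 (probes):* For each *level* $k\ge1$, put
$$\delta_k=2^{-k(n-1)},\qquad h_k=2^{-kn},\qquad \eta_k=h_k^s .$$
Only levels with $\eta_k\ge1/L$ are used. Partition $\Omega$ into cubic *cells* of side $\delta_k$, and each cell into *subcells* of side $h_k$.

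Suppose that $q(t^*)$ lies in a given subcell. To *probe* that subcell, apply each $u\in h_k\mathbb Z\cap\mathcal U$ for time $\tau$ at the start of the slot containing $t^*$, overriding Step 2. Store the *samples* $(q(t^*),u,\zeta)$, where $\zeta$ is the observed difference quotient of $z_n$. Several probes in one slot are performed consecutively. A slot will contain at most $CL^{n+1}$ samples, which take less than $L^{-2}$ time. A model $G$ *fits* a sample $(\xi,u,\zeta)$ if $|G(\xi,u)-\zeta|\le C_2/L$.

*Step 4 (learners):* Learners $j=0,\dots,\ell$ work in parallel. Learner $j$ uses the levels with $\eta_k\ge2^{-j}$. It keeps its own samples and erases them after every *period* of length $K2^j$. A cell is *known* to it if it has probed all the subcells during the current period.

Each learner divides time into its own *epochs*, whether or not its plans are executed. At the start of an epoch, let $\mathcal M\subset\mathcal G$ be the set of models that fit its samples, and define
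$$W_{\mathcal M}(\pi;I)=\int_I\Big[c(t,p,v)+\Lambda\min_{G\in\mathcal M}|\dot p_n-G(p,v)|\Big]dt+\Lambda\operatorname{jump}(p;I). \tag{4}$$
The planning window consists of the next $2^j$ blocks, cut off at the end of the period and at $T$. The learner chooses a plan, with free initial point, that minimizes (4) on this window to within 1.

Let $\theta_k(t)$ be the time that the plan spends, up to $t$, in the level-$k$ cells that were unknown when the epoch began. The epoch ends at the first integer $t$ with $\eta_k\theta_k(t)\ge1$ for some $k$. It is then *exploratory*, and its level is the least such $k$. If there is no such $t$, it ends with the window and is *ordinary*. The type and length of an epoch are thus determined at its start.

*Step 5 (dither):* Consider an exploratory epoch of learner $j$, and drop the level index. It spends time at least $1/\eta\ge4$ in unknown cells. Discard its first block, keep the better of the two parity classes of blocks, and *select* the $1/\delta$ best of these, or all of them if there are fewer. Since $1/\delta\le2^j$,
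$$\text{the selected blocks spend time at least }\frac{\kappa}{\eta\,\delta\,2^j}\text{ in unknown cells.} \tag{5}$$

Let $Az=(z_2,\dots,z_n,0)$. On each selected block $[m,m+1]$, add to $p$ a dither $e^{A(t-m)}a_m$ with $|a_m|\le5\delta$. To choose the vectors $a_m$, let $m_Q$ be the number of unprobed subcells of the cell $Q$, and put
$$\nu(Q)=\sup_{z\in Q}\max_{i\ge2}|z_i|,\qquad \Phi=\sum_Q\nu(Q)^{-2}\ln(1+m_Q). \tag{6}$$
Choose the $a_m$ so that probing all subcells met in the selected blocks would lower $\Phi$ as much as possible.

In every epoch, absorb the interior jumps in unselected blocks. This is possible because no two selected blocks are adjacent. The result is the *curve* of the epoch.

*Step 6 (supervisor):* An exploratory epoch of learner $j$ with length in $(2^{m-1},2^m]$ has *rank* $(m,j)$. Ranks are ordered lexicographically. In each block, the current exploratory epoch of least rank is *in charge*. If there is none, the current epoch of learner $\ell$ is in charge. A *segment* is a maximal interval with the same epoch in charge.

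The epoch in charge supplies $q$, $v$ and any $\hat G\in\mathcal M$. The jump at a handover, or at time 0, is absorbed in the following block. An exploratory epoch in charge probes every subcell of its level that $q$ meets and that its learner has not yet probed in this period.

At each integer time, before any planning, two tests are made.

(T1) Some $G\in\mathcal G$ fits all samples of the current run, including the erased ones.

(T2) Every elapsed interval $I$ inside a segment satisfies $J(I)\le W_{\mathcal M}(\pi;I)+C_3\ell$, where $\mathcal M$ and $\pi$ belong to the epoch in charge.

The first *run* starts at time 0. A failed test is an *alarm* and ends the run. The controller then follows the zero plan for $t_w$ blocks, with any $\hat G\in\mathcal G$, and starts a new run with empty memories and new periods.

*Remark 3:* The scales in Step 3 come from the following heuristic. A tube of width $\delta$ is covered to resolution $h$ by $(\delta/h)^{n-1}$ passes, each at extra cost $\delta$. Reaching the tube costs a constant. These costs balance when $\delta^n=h^{n-1}$. The state space then contains $\delta^{-(n-1)}=h^{-d}$ tubes.

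### 3.2 Stability and Regret Analysis

*Lemma 2:* Whatever models are used, $|z-q|\le C/L$ at all times. Moreover, for every $I$,
$$J(I)\le\int_Ic(t,q,v)\,dt+C\int_I\mu\,dt+C\Big(1+\frac{|I|}L\Big), \tag{7}$$
where $\mu=|\dot q_n-\hat G(q,v)|+\max_{u\in\mathcal U}|\hat G(q,u)-F(t,q,u)|$.

*Proof:* We have $e(0)=0$, and $e$ is obtained from $S$ by a stable filter. Hence $|e(t)|\le C\sup_{[0,t]}|S|$.

Argue up to the first time at which $|e|=1$. In any slot, $S$ changes by at most $C_1/L$. In a corrective slot it therefore keeps its sign, and $|S|$ falls by at least $2(L^{-1}-L^{-2})-C_1L^{-2}\ge1/L$. By induction, $|S|\le2C_1/L$ at slot ends and $|S|\le3C_1/L$ throughout. So $|e|\le C/L<1$, and that first time does not exist.

On a nominal slot, the Lipschitz bounds and the matching of averages give
$$\int c(t,z,u)=\int c(t,q,v)+O(L^{-2}),\qquad \int\hat G(q,u)=\int\hat G(q,v)+O(L^{-2}).$$
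These errors include probes and rounding. Since $\dot S=F(t,q,u)-\dot q_n+O(1/L)$, the change of $S$ over the slot is at most $\int\mu+CL^{-2}$ in absolute value.

Each corrective slot lowers $|S|$ by at least its own length. The corrective time in $I$ is therefore at most $\int_I\mu+C(1+|I|)/L$. As $0\le c\le C$ along the motion and along the command, (7) follows. ∎

For the model set of an epoch, define the width
$$\omega(z)=\max\{|G(z,u)-G'(z,u)|:\ G,G'\in\mathcal M,\ u\in\mathcal U\}.$$

*Lemma 3:* Over any epoch of any learner, $\int\omega(p)\,dt\le C\ell$.

*Proof:* We first show that $\omega\le C\eta$ on a known cell $Q$. Let $g=G-G'$. Every closed grid cube of side $h$ in $Q\times\mathcal U$ contains a sample point, where $|g|\le2C_2/L\le C\eta$.

Take a cube of side $mh$ in $Q\times\mathcal U$ made of grid cubes. On it, $g$ differs from a Taylor polynomial $P$ of degree less than $s$ by at most $C(mh)^s$. Markov's inequality for polynomials gives $|\nabla P|\le C\|P\|/(mh)$, where $\|P\|$ is the supremum on the cube. Comparison with a nearby sample yields
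$$\|P\|\le C(mh)^s+C\|P\|/m .$$
Fixing a large constant $m$ gives $|g|\le C\eta$. If $\delta<mh$, the level is bounded and the claim is trivial.

Now consider the finest level at which the cell of $z$ is known, if there is one. Since $\eta_k=2^{ns}\eta_{k+1}$,
$$\omega(z)\le C2^{-j}+C\sum_k\eta_k\,\mathbf 1\{\text{the level-}k\text{ cell of }z\text{ is unknown}\},$$
where the sum is over the levels of learner $j$. The epoch has length at most $2^j$, and $\eta_k\theta_k\le2$ at its end. There are at most $\ell$ levels. ∎

*Lemma 4:* If $C_2,\Lambda,C_3$ are chosen large enough, in this order, then no alarm occurs at a time $t\le T_0$, or in a run that starts at or after $T_0+t_w$.

*Proof:* Take $G=F_0$ in the first case and $G=F_\infty$ in the second. Then $|F(t,\cdot)-G|\le C/L$ on the domain of $\mathcal G$. By Lemma 2, $G$ fits every sample if $C_2$ is large. So (T1) holds, and $G$ belongs to every model set.

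Let $I$ lie in a segment. The epoch has at most $1/\delta$ dithers, each of size $O(\delta)$. Hence
$$\int_I\big(|q-p|+|\dot q_n-\dot p_n|\big)\le C\big(1+\operatorname{jump}(p;I)\big).$$
Also,
$$\mu\le\min_{G'\in\mathcal M}|\dot p_n-G'(p,v)|+2\omega(p)+C\big(|q-p|+|\dot q_n-\dot p_n|+1/L\big).$$
These constants and those in (7) do not depend on $\Lambda$. Choose $\Lambda$ large enough to dominate the resulting coefficients of the minimum and of the jumps. Since $|I|\le L$, inequality (7) and Lemma 3 give (T2). ∎

The next lemma converts time spent in a cell into the chance of hitting each of its subcells.

*Lemma 5:* Suppose that a plan spends time $t_Q$ in a cell $Q$ during the block $[0,1]$. Then $\nu(Q)^2t_Q\le C\delta$. If $a$ is uniform on $[-5\delta,5\delta]^n$, the curve $p(t)+e^{At}a$ meets any given subcell of $Q$ with probability at least $\kappa\,\nu(Q)^2t_Q$.

*Proof:* Write $\nu=\nu(Q)$ and assume $t_Q>0$. Let $\xi$ be the center of the subcell, and put $\Gamma(t)=e^{-At}(\xi-p(t))$. On $[0,1]$ we have $\|e^{\pm At}\|<3$. So the subcell is met if $|a-\Gamma(t)|<h/6$ for some $t$. Moreover, $|\Gamma(t)|\le3\delta$ when $p(t)\in Q$.

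The probability is therefore at least $\kappa(h/\delta)^n=\kappa h\ge\kappa\delta^2$. This proves both claims if $\nu\le40\delta$.

Let $\nu>40\delta$, and choose $i\ge2$ with $|z_i|\ge\nu-\delta$ on $Q$. For a time $\kappa\nu$ after any visit to $Q$, we have $|p_i|\ge\nu/2$. During that time $p_{i-1}$ is monotone, so $p$ spends at most $2\delta/\nu$ in $Q$. At most $C/\nu$ such intervals cover all visits. Hence $t_Q\le C\delta/\nu^2$.

Next, $|\Gamma|$ exceeds $4\delta$ somewhere. Otherwise $|p-\xi|\le12\delta$ on the whole block. Then $p_{i-1}$ would change by at most $24\delta$, although $|p_i|\ge\nu-13\delta>24\delta$ throughout.

So $|\Gamma|$ takes every value in $[3\delta,4\delta]$. This gives $\delta/h$ disjoint balls of radius $h/6$ consisting of successful vectors $a$. The probability is at least $\kappa(h/\delta)^{n-1}=\kappa\delta\ge\kappa\nu^2t_Q$. ∎

*Lemma 6:* The number $E$ of exploratory epochs begun in a run satisfies $E\le C\ell^7(L+L^{d/s})$.

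*Proof:* Call an exploratory epoch *completed* if it is in charge during all its blocks. We count these first.

Draw the dithers of Step 5 independently and uniformly. Let $t_Q$ now be the time spent in $Q$ during all selected blocks. There are at most $1/\delta$ of them, so Lemma 5 gives $\nu(Q)^2t_Q\le C$. Each subcell of $Q$ is thus met with probability at least
$$1-\exp(-\kappa\nu(Q)^2t_Q)\ge\kappa\nu(Q)^2t_Q .$$
Probing $i$ new subcells lowers $\ln(1+m_Q)$ by at least $i/(1+m_Q)$. By (5), the expected decrease of $\Phi$ is at least
$$\kappa\sum_{Q\text{ unknown}}\frac{m_Q}{1+m_Q}\,t_Q\ \ge\ \frac{\kappa}{\eta\,\delta\,2^j}.$$
The deterministic choice in Step 5 does at least as well. A completed epoch realizes this decrease, because its handover correction lies in its first block, which is unselected.

Each $\nu(Q)$ equals $m\delta$ for an integer $1\le m\le\rho/\delta$, and at most $Cm^{n-2}/\delta$ cells have a given $m$. At the start of a period, therefore,
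$$\Phi\le C\ell\,\delta^{-3}\sum_{m\le\rho/\delta}m^{n-4}\le C\ell^2\delta^{-\max(n,3)}.$$
Put $d_+=\max(d,1)$, so that $\delta^{1-\max(n,3)}=h^{-d_+}$. In one period, learner $j$ completes at most $C\ell^22^j\eta^{1-d_+/s}$ epochs of a given level. It has at most $L2^{-j}$ periods, and $1/L\le\eta\le1$. Since $s\ge1$, summing over learners and levels gives at most $C\ell^4(L+L^{d/s})$ completed epochs.

Now start from any exploratory epoch, of rank $(m,j)$. As long as possible, pass to an exploratory epoch of smaller rank that shares a block with the current one. The last epoch of this chain is completed, unless the end of the run cuts it short. At most one such last epoch is cut short.

No rank repeats in the chain, so its total length is at most $(\ell+1)2^{m+1}$. Epochs of rank $(m,j)$ are disjoint and longer than $2^{m-1}$. Hence at most $C\ell$ of them lead to the same last epoch. There are at most $(\ell+1)^2$ ranks, which proves the lemma. ∎

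For $G\in\mathcal G$, define $V_G(I)=\inf_\pi W_{\{G\}}(\pi;I)$. Plans can be concatenated at the price of one jump. So, if $I$ is divided into $I_1,\dots,I_m$,
$$\sum_iV_G(I_i)\le V_G(I)\le\sum_iV_G(I_i)+Cm. \tag{8}$$
Let $I$ lie in an epoch with plan $\pi$, and let $G,G'\in\mathcal M$. Replacing $\pi$ on $I$ by another plan alters at most two further jumps. Near-optimality of $\pi$ thus gives
$$W_{\mathcal M}(\pi;I)\le V_G(I)+C. \tag{9}$$
Together with Lemma 3, this yields
$$V_{G'}(I)\le W_{\mathcal M}(\pi;I)+\Lambda\int_I\omega(p)\le V_G(I)+C\ell. \tag{10}$$
Inequality (10) holds even if the epoch is never in charge. It is what limits the damage done by an undetected fault.

**Theorem 1:** Let Assumptions 1 and 2 hold, with $T\ge C$ and $N\ge CT$. For a suitable $L$, the controller of Section 3.1 has the following properties, for every plant and every $z(0)\in\Omega$. It makes at most $N$ updates, separated by at least $T^{-(n+4)/2}$. It keeps $|x|,|u|\le C$. Its regret satisfies
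$$R\le C(\log T)^8\,H(T,N).$$

*Proof:* Boundedness follows from Lemmas 1 and 2. Put
$$t_-=\min(\lfloor T_0\rfloor,T),\qquad t_+=\min(\lceil T_0\rceil+t_w,T).$$
Let $t_e$ be the last integer time of the first run at which both tests pass. By Lemma 4, $t_e\ge t_-$. A second run, if there is one, starts at or after $t_+$ and has no alarm.

Let $I_1=[0,t_-]$ and $I_2=[t_+,t_e]$, and let $I_3$ be the second run. Some of these may be empty. They cover $[0,T]$ except for a time $C\ell$. Let $E$ now denote the bound in Lemma 6.

A learner has at most $K+1$ ordinary epochs per period, and learner $\ell$ has only one period. Handovers occur only at endpoints of exploratory epochs or of epochs of learner $\ell$. So a run has at most $C(K+E)$ segments.

By (T1), some $G$ fits all samples taken up to $t_e$. Apply (T2) and (9) on each segment, and sum by (8). This gives
$$J(I_1)+J(I_2)+J(I_3)\le V_{F_0}(I_1)+V_G(I_2)+V_{F_\infty}(I_3)+C\ell(K+E). \tag{11}$$

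The model $G$ may differ from the faulty plant, so we compare their values on $I_2$. Let $r_j$ be the first multiple of $K2^j$ that is at least $t_+$. Then
$$r_0\le t_++K,\qquad r_\ell\ge T,\qquad r_{j+1}-r_j\in\{0,K2^j\}.$$
Thus $[r_j,r_{j+1}]$ is either trivial or one period of learner $j$. In that period all its samples are taken after $t_+$. Up to time $t_e$, both $G$ and $F_\infty$ therefore belong to its model sets.

Apply (10) to its epochs, intersected with $I_2$. Over all $j$, there are at most $\ell(K+1)+E$ of them. On $[t_+,r_0]\cap I_2$, the zero plan gives $V_G\le CK$. By (8),
$$V_G(I_2)\le V_{F_\infty}(I_2)+C\ell(\ell K+E). \tag{12}$$

Every motion admitted in Definition 2 is a plan without jumps. It obeys $F_0$ exactly on $I_1$, and obeys $F_\infty$ to within $C/L$ after $t_+$. Hence
$$V_{F_0}(I_1)+V_{F_\infty}(I_2)+V_{F_\infty}(I_3)\le J^*+CK .$$
With (11), (12) and Lemma 6, this gives
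$$R\le C\ell^8\big(T/L+L+L^{d/s}\big). \tag{13}$$

Learner $j$ takes at most $C2^{j(n+1)/s}$ samples per period, and has at most $L2^{-j}$ periods in each run. Step 2 uses at most three updates per slot. The total number of updates is thus at most $C(TL+L^{(n+1)/s})$.

Choose $L$ as the largest power of two not exceeding
$$\kappa\min\big\{T^{1/2},\ T^{s/(s+d)},\ N/T,\ N^{s/(n+1)}\big\}.$$
For small $\kappa$ the budget is met, and (13) gives the regret bound. All updates occur at multiples of $\tau\ge T^{-(n+4)/2}$. ∎

### 3.3 Lower Bounds

From now on, assume $M(r)\ge M_0(1+r^2)$, where $M_0=M_0(n,s)$ is large enough for the class to contain the examples below. In all of them $f_1=\dots=f_{n-1}=0$, so $z=x$.

Two facts are used repeatedly. First, if a change of the plant vanishes along a closed-loop motion, a deterministic controller reproduces that motion on the changed plant. Second, on a unit interval, the Sobolev inequality gives
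$$\max_{i<n}\,\sup|w^{(i)}|^2\le C\int\big(w^2+(w^{(n)})^2\big). \tag{14}$$
Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals 1 on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$.

**Theorem 2:** Let $c=y^2+u^2$, $f_n=x_1-\frac12$, $\lambda=\frac12\beta(4x_1)$, $\alpha=\alpha_0$ and $x(0)=(\frac14,0,\dots,0)$. Consider any deterministic controller, with any budget, that knows everything except $T_0$.

(a) Its fault-free regret $R_0$ and its worst regret $R_1$ over $T_0$ satisfy $(R_0+C)(R_1+C)\ge\kappa T$, with both factors positive.

(b) On the infinite horizon, suppose that its fault-free output converges to the optimal value $\frac14$. Then, for some $T_0$, its long-run average cost is at least $\frac18$, while the optimal average cost is 0.

*Proof:* Put $\tilde y=y-\frac14$ and $\tilde u=u-\frac14$. Without the fault,
$$y^{(n)}=\tilde y+\tilde u,\qquad c=\tfrac18+\tilde y^2+\tilde u^2+\tfrac12\dot z_n .$$
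Let $X(t)=\int_0^t(\tilde y^2+\tilde u^2)$. By (14), $|z_n(t)|\le C\sqrt{X(t)}$ at integer times. So, at these times,
$$J([0,t])\ge t/8+X(t)/2-C. \tag{15}$$
Resting at $x(0)$ costs $T/8$. Hence $X(T)\le2R_0+C$.

By (14), each block in which $y$ falls below $\frac18$ contributes at least $\kappa$ to $X(T)$. There is therefore a stretch of $D\ge\kappa T/(R_0+C)-1$ consecutive blocks on which $y\ge\frac18$. Let the fault begin at its start. Since $\lambda=0$ for $y\ge\frac18$, the motion is unchanged until the stretch ends. By (15), $J([0,T])\ge(T_0+D)/8-C$.

The benchmark can rest until $T_0$, move to $z=0$ in bounded time, and stay there with $u=(1-\sigma)/2$. So $J^*\le T_0/8+C$ and $R_1\ge D/8-C$. This proves (a).

For (b), choose $T_0$ after which the fault-free output stays above $\frac18$. The motion never changes, and (15) applies. ∎

**Theorem 3:** Let Assumptions 1 and 2 hold with $M(r)\ge M_0(1+r^2)$. For $T\ge C$ and $N\ge CT$, the minimax regret of deterministic controllers satisfies
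$$\kappa\,H(T,N)\le R^*(T,N)\le C(\log T)^8\,H(T,N).$$

*Proof:* Theorem 1 gives the upper bound, and Theorem 2 gives $R^*\ge\kappa\sqrt T$. It therefore suffices to obtain each of the other three terms up to an additive constant. We take $z(0)=0$, and call the plant $\dot z_n=u$ the *pure chain*.

*Step 1 (loops, bumps and costs):* For $a=(a_0,\dots,a_{n+1})$, define the *loop*
$$y_a(\vartheta)=\beta(\vartheta)\sum_ia_i\vartheta^i/i!,$$
where $\vartheta$ is time measured from the midpoint of a block. Loops in consecutive blocks join smoothly. Fix $\varepsilon>0$ such that $|y_a^{(i)}|\le\frac1{16}$ for $i\le n$ and $|a|\le2\varepsilon$.

Given a set $Z$ and $h\le1$, mollify the indicator of $\{\operatorname{dist}(\cdot,Z)\ge h/2\}$ at scale $h/4$, and multiply it by $\kappa_0h^s$. The resulting *bump* $g\ge0$ vanishes on $Z$ and equals $\kappa_0h^s$ at distance at least $h$ from $Z$. For small $\kappa_0$, its $\mathcal C^s$ norm and its Lipschitz constant are at most $\frac12$.

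Steps 3 and 4 use costs of the form
$$c=1+u+2(|u|-1)_++2\psi(t,z),\qquad \psi\ge(|z|-1)_+ . \tag{16}$$
These are nonnegative. Put $X=\int_0^T\big(\psi+(|u|-1)_+\big)$. On the pure chain, $|z_n(T)|\le\int_{T-1}^T(|z|+|u|)\le2+X$. Hence
$$J([0,T])=T+z_n(T)+2X\ge T+X-2. \tag{17}$$

*Step 2 (the term $T^2/N$):* Let $y_r$ repeat the loop with $a=(0,\dots,0,\varepsilon)$, and take $c=|u-y_r^{(n)}(t)|$ on the pure chain. Then $J^*=0$.

On the middle half of each block, $y_r^{(n)}$ has slope $\varepsilon$. The updates cut these halves into at most $N+T$ pieces of total length $T/2$. A piece of length $l$ costs at least $\varepsilon l^2/4$. The Cauchy–Schwarz inequality gives $R\ge\kappa T^2/N$.

*Step 3 (the term $TN^{-s/(n+1)}$):* Let $h=\kappa_1N^{-1/(n+1)}$ with $\kappa_1$ small. If $T/h>N$, then $T^2/N\ge Th^s$ and Step 2 suffices. Assume $T/h\le N$, and take $\psi=(|z|-1)_+$.

Run the controller on the pure chain, and let $Z\subset\mathbb R^{n+1}$ be the set of visited pairs $(z,u)$. Cut time at the updates and at the multiples of $h$. This gives at most $3N$ pieces. Each piece that meets the ball of radius $\frac12$ has diameter at most $h$. Within the ball of radius $\frac1{16}$, the $h$-neighborhood of $Z$ therefore has volume at most $3N(3h)^{n+1}\le\varepsilon^{n+1}/2$.

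Let $g$ be the bump of $Z$. Take $a_{n+1}=0$ and $(a_0,\dots,a_n)$ uniform on $[0,\varepsilon]^{n+1}$. For $|\vartheta|\le\frac14$, the map from these coefficients to $(y_a,\dots,y_a^{(n)})(\vartheta)$ preserves volume. So this point avoids the neighborhood with probability at least $\frac12$. Some loop thus satisfies
$$\int g(y_a,\dots,y_a^{(n)})\,d\vartheta\ge\kappa_0h^s/4 .$$

Now introduce the fault $\lambda=g$, with $T_0=0$ and $\alpha=\alpha_0$. The closed-loop motion is unchanged and costs at least $T-2$.

The benchmark repeats the chosen loop. Its input solves $u+\sigma g(z,u)=y_a^{(n)}$, which has a unique solution by contraction, with $|u|\le1$. Since $|u-y_a^{(n)}|\le g(z,u)$, we have $g(z,u)\ge\frac23g(z,y_a^{(n)})$. Its cost is $T-\int\sigma g(z,u)\le T-\kappa Th^s+C$. Hence $R\ge\kappa TN^{-s/(n+1)}-C$.

*Step 4 (the term $T^{d/(s+d)}$):* For an integer $m$, redefine
$$\delta=\varepsilon/m,\qquad h=\delta^{n/(n-1)},\qquad K=m^{n-1},\qquad P=\lfloor T/K\rfloor .$$
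Choose the largest $m$ with $\kappa_0h^sP\ge20$. Then $K$ is of order $h^{-d}$ and of order $T^{d/(s+d)}$. For large $T$, both $\delta$ and $1/P$ are small.

Let $\mathcal A$ be the set of $a$ with $a_1,\dots,a_{n-1}\in[\varepsilon,2\varepsilon]$ and all other entries zero. Divide $\mathcal A$ into $K$ cubes of side $\delta$, and divide $[0,T]$ into $K$ *phases* of length $P$ or $P+1$. In phase $i$, let $y_r$ repeat the loop given by the center of cube $i$.

Put $r=(y_r,\dots,y_r^{(n-1)})$ and $e=z-r$. Every loop from the current cube has $|e|\le C_4\delta$, for a constant $C_4$. With $w=(\frac12,0,\dots,0)$, use (16) with
$$\psi=\min\big\{|e-w|,\ \ 1/P+(|e|-C_4\delta)_+\big\}.$$

Run the controller on the pure chain. The benchmark can reach $e=w$ in bounded time and stay there, so $J^*\le T+C$. By (17), $R\ge X-C$. We may therefore assume $X\le\kappa_2K$, where $\kappa_2$ is a small constant.

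Let $Z\subset\mathbb R^n$ be the set of visited states. Only states with $|z|\le\frac18$ can lie within $h$ of a loop. We show that their $h$-neighborhood has small volume. Call such a visit *near* if $|e|\le(C_4+2)\delta$, and *far* otherwise.

A phase with a near visit contributes at least $\frac1{16}$ to $X$. Indeed, if $e_1\le\frac14$ throughout the phase, then $\psi\ge1/P$ throughout. Otherwise $e_1$ crosses $[\frac18,\frac14]$, where $\psi\ge|e_2|/2=|\dot e_1|/2$. So the near visits lie within $C\delta$ of at most $16X$ curves of bounded length. Their $h$-neighborhood has volume at most $CX\delta^{n-1}$.

For the far visits, take a maximal $h$-separated set of their states, and use the clock $(1+|u|)\,dt$. During clock time $h/4$ after each chosen visit, $z$ and $r$ each move by at most $h/4$. These time intervals are therefore disjoint, and $\psi\ge\delta$ on them. At most one is cut off by $T$. The set $\{\psi\ge\delta\}$ has clock measure at most $2X/\delta+X$. So there are at most $1+CX/(\delta h)$ chosen states. The $h$-neighborhood of the far visits has volume at most
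$$Ch^n+CXh^{n-1}/\delta=Ch^n+CX\delta^{n-1}.$$
The total volume is thus at most $C(\kappa_2+h^n)$.

Take $(\vartheta,a)$ uniform on $[-\frac14,\frac14]\times\mathcal A$. The state on the loop is $e^{A\vartheta}(0,a_1,\dots,a_{n-1})$. The Jacobian of this map has modulus $a_1\ge\varepsilon$. A point $z$ in its range has at most $n-1$ preimages, because $\vartheta$ must be a root of the nonzero polynomial $(e^{-A\vartheta}z)_1$. The random state therefore has density at most $C$. For small $\kappa_2$ and large $T$, it lies at distance at least $h$ from $Z$ with probability at least $\frac12$.

Let $g$ be the bump of $Z$, and change the plant to $f_n=g$. The closed-loop motion is unchanged and costs at least $T-2$. In each phase, let the benchmark repeat the loop from the current cube with the largest integral of $g$, using $u=y_a^{(n)}-g$. Then
$$\int_0^Tg\ge KP\kappa_0h^s/4\ge5K,\qquad 2\int_0^T\psi\le2T/P\le4K .$$
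So $J^*\le T-K$ and $R\ge K-2$. ∎

*Remark 4:* Step 4 uses no fault and allows any number of updates. The exponent $d/(s+d)$ is therefore a limit of single-trajectory learning for these plants even when communication is free.

## 4 Examples

The examples are analytic. Steps 2–4 above use costs that are not quadratic, so we first return to the standard tracking cost.

**Corollary 1:** Under the hypotheses of Theorem 3, restrict the costs to $(y-y_r)^2+u^2$ with $|y_r|,|\dot y_r|\le1$. Up to a factor $O(\log^8T)$, the minimax regret is

(a) $\sqrt T$, if $s\ge d$ and $N\ge T^{3/2}$;

(b) $\sqrt T+T^2/N$, if $n=2$ and $s=1$.

*Proof:* In both cases $s\ge\max(d,1)\ge(n+1)/3$. Since $TN^{-1/3}=(T^2/N)^{1/3}(\sqrt T)^{2/3}$, we get $H\le C(\sqrt T+T^2/N)$. By Theorems 1 and 2, only the lower bound $T^2/N$ in (b) remains.

Take $f_1=f_2=0$, $T_0=0$, $\alpha=\alpha_0$, $y_r=\frac18\sin t$ and $z(0)=(0,\frac18)$. Let $\varphi(y)=\sqrt{1/4-y}$ for $|y|\le\frac18$, extended by constants outside this interval. Put
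$$\chi=\tfrac14\min\{|u-\varphi(y)|,1\},\qquad \lambda=\min\{(u-\tfrac12)^2,1\}-\chi-\tfrac12 .$$
Then $u+\lambda\le u^2-\frac14-\chi$, with equality for $|u-\frac12|\le1$. At $y=y_r$ and $u=\varphi(y_r)$, both sides equal $\ddot y_r$.

The function $u+\sigma\lambda$ takes every value in $[-\frac12,\frac12]$ on $|u|\le1$, and has slope at least $\frac14$ on $[\frac14,1]$. So $y_r$ can be followed exactly with $|u|\le1$ and $|u-\varphi(y_r)|\le C(1-\sigma)$. Hence $J^*\le T/4+C$.

For any controller, $u^2\ge\ddot y+\frac14+\chi-C(1-\sigma)$. Integrate this over $[0,T-1]$. By (14), $|\dot y(T-1)|\le C+J([T-1,T])$. It follows that
$$R\ge\int_0^{T-1}\big((y-y_r)^2+\chi\big)\,dt-C .$$

We may assume $R\le\kappa_3T$ with $\kappa_3$ small. Then at least half of the full periods of $y_r$ in $[0,T-1]$ have cost at most $C$, have $\int(y-y_r)^2\le C\kappa_3$, and use at most $m=CN/T$ input values $u_i$.

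On such a period, $|\dot y|\le C$ by (14), and so $|y-y_r|\le\frac1{16}$. The output therefore sweeps $[-\frac1{16},\frac1{16}]$, where $|\varphi'|\ge\kappa$. Hence
$$\int\chi\,dt\ge\kappa\int_{-1/16}^{1/16}\min_i\chi(y,u_i)\,dy\ge\kappa/m .$$
Summing over these periods gives $R\ge\kappa T^2/N-C$. ∎

The plant simulated in [2] has $f_1=x_1\sin x_1$, $f_2=x_2\cos x_1$, $\lambda=4(x_1x_2+\sin u)+2$ and $\alpha=20$. It satisfies Assumption 1 with $\gamma=0$, although $u+4\sin u$ is not monotone. Theorem 1 gives it regret $O(\sqrt T\log^8T)$ with $T^{3/2}$ updates, whatever the fault time.

For Lipschitz normal forms ($s=1$) and general costs, Theorem 3 gives the following orders, up to logarithms.

| Order $n$ | Least minimax regret | Updates needed to attain it |
|---|---|---|
| 2 | $T^{1/2}$ | $T^{3/2}$ |
| 3 | $T^{4/7}$ | $T^{12/7}$ |
| 4 | $T^{9/13}$ | $T^{20/13}$ |

For $n=3$, the regret is $T^2/N$ up to $N=T^{4/3}$, and then $TN^{-1/4}$ up to $N=T^{12/7}$. Further updates do not improve the exponent. For every $n$, a minimum inter-event time that is independent of $T$ forces linear worst-case regret.

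## 5 Conclusion

For noise-free strict-feedback systems with one non-affine fault, under Assumptions 1 and 2, the minimax regret of deterministic event-triggered control against the benchmark of Definition 2 is (3), up to logarithms. No excitation hypothesis is needed to attain it. In general, however, a controller that is to remain optimal after a fault must keep leaving its best operating regime.

The controller establishes what is achievable. It relies on exact output derivatives, short probing pulses and global optimization, so it is not a practical design. The exact logarithmic factor, randomized controllers, noisy measurements, and the quadratic cost outside the cases of Corollary 1 are not settled here.
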